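# NATURAL PREFERRED POINT METRICS AND THE KULLBACK–LEIBLER DIVERGENCE

Claude

*Autonomous unpublished manuscript*

A preferred point metric is a Riemannian metric on a statistical model which also depends on a distinguished distribution. We classify the continuous preferred point metrics on finite sample spaces which depend only on the two distributions and the score, equal the Fisher information at the preferred point, are invariant under sufficient statistics and add over independent experiments. They correspond one to one with the probability measures $m$ on the line: the metric is the $m$-average of the covariance of the score along the exponential arc through the two distributions. For $m$ of bounded support we then find all steep full exponential families on which the Kullback–Leibler divergence is half the squared geodesic distance. They are the products of normal location families and Tweedie families of a common power $\gamma\in[4/3,\infty]$, with Wishart factors allowed when $\gamma=2$. Each such power requires its own, unique, measure $m$.

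*AMS subject classifications.* Primary 62B11; secondary 53B12, 62E10.

*Key words and phrases.* Čencov's theorem, geodesic distance, Kullback–Leibler divergence, preferred point, Tweedie family, Wishart family.

## 1. Introduction.

There are many ways to measure the length of a curve of distributions, and Rao's (1945) choice of the Fisher information is justified by a theorem. Čencov (1972) showed that, up to scale, no other Riemannian metric is unchanged by passing to a sufficient statistic. In inference, however, one distribution usually has a special status, as the truth or as the null hypothesis, and lengths may reasonably depend on it. Two requirements still make sense for such lengths:

1. *invariance*, that a sufficient reduction of the data changes nothing;
2. *additivity*, that squared lengths of tangent vectors add over independent experiments.

Metrics depending on a preferred point were developed by Critchley, Marriott and Salmon (1993, 1994, 2002), whose basic example is the covariance of the score under the preferred distribution. Their 1994 paper contains two contrasting results. Every divergence is locally the squared geodesic distance of some preferred point metric, but the metric comes from Morse's lemma and has no statistical interpretation. For the covariance of the score, on the other hand, the Kullback–Leibler divergence of a full exponential family is half the squared distance only when the canonical statistic is normal. It is natural to ask what lies between these results. Which preferred point metrics satisfy requirements 1 and 2, and when does one of them reproduce the Kullback–Leibler divergence?

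We answer the first question for continuous metrics which depend on the model only through the two distributions and the score. They are indexed by the probability measures on the line. For measures of bounded support we answer the second question for all steep full exponential families. No such metric works for the Bernoulli or Poisson families. The gamma, inverse Gaussian and Wishart families each admit exactly one, and a Tweedie family of power $\gamma\ge1$ admits one precisely when $\gamma\ge4/3$.

Čencov's theorem has been extended to positive measures [Campbell (1986)], to general sample spaces [Ay, Jost, Lê and Schwachhöfer (2015)] and to a single exponential family with its repeated samples [Dowty (2018)]. In these results the metric depends on one distribution only. The closest two-point result known to us is that of Mu, Pomatto, Strack and Tamuz (2021), who represent additive divergences obeying the data processing inequality as mixtures of Rényi divergences; see Balsubramani (2026) for an account with several distributions. We assume no data processing inequality, and in our setting it would leave only the Fisher metric. Our proof combines Čencov's symmetry argument with the principle that exchangeability and sufficiency produce mixtures of exponential families [Diaconis and Freedman (1984), Lauritzen (1988)]. The second question leads to a fourth order differential equation containing a constant $c$. For $c=3/2$ it was solved by Hildebrand (2013) using Jordan algebras, and we follow his strategy for other values. Compare also the characterisation of Wishart families by Casalis (1991).

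Section 2 fixes the notation. Section 3 gives the classification of metrics (Theorem 1). Section 4 identifies the one metric whose squared distance is always bounded by twice the divergence (Theorem 2), and then determines the cases of equality (Theorems 3 and 4). Proofs are collected in the Appendix.

## 2. Preferred points and exponential families.

### 2.1. *Preferred point distances.*

A preferred point metric on a parametric family $M$ assigns to each point $\phi$ a Riemannian metric $g^\phi(\theta)$, defined at least for $\theta$ near $\phi$. We write $D(\phi,\theta)$ for the squared $g^\phi$-distance from $\phi$ to $\theta$.

A full exponential family will always be minimal. We identify it with the family of laws of its canonical statistic, up to invertible affine transformations. Its cumulant function is $\psi$, and $\Theta$ is the interior of the canonical parameter domain. The Kullback–Leibler divergence is
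$$
d_{kl}(\phi,\theta)=\mathbf E_\phi\big[\ln p(x,\phi)-\ln p(x,\theta)\big]=\psi(\theta)-\psi(\phi)-\psi'(\phi)(\theta-\phi).
$$

DEFINITION. The family is *steep* if $|\psi'(\theta)|\to\infty$ whenever $\theta$ tends to a finite boundary point of $\Theta$. It is *normal* if $\psi$ is quadratic.

Every regular exponential family is steep [Barndorff-Nielsen (1978)]. The normal families are the normal location families with known covariance.

### 2.2. *Tweedie and Wishart families.*

For $\beta\neq0$ define $f_\beta$ by
$$
f_\beta(0)=f_\beta'(0)=0,\qquad f_\beta''(x)=(1-x/\beta)^{-\beta},
$$
and put $f_\infty(x)=e^x-1-x$.

DEFINITION. For $1\le\beta\le\infty$, a *Tweedie family of index* $\beta$ is a family on the line with cumulant function $\lambda f_\beta$, where $\lambda>0$.

These families exist and are steep [Tweedie (1984), Bar-Lev and Enis (1986), Jørgensen (1987)]. After a translation the variance is proportional to the mean raised to the *power* $\gamma=\beta/(\beta-1)$. At $\beta=1$ it is an exponential function of the mean, and we set $\gamma=\infty$. The indices $3/2$, $2$ and $\infty$ give the inverse Gaussian, gamma and Poisson families. The range $2<\beta<\infty$ gives compound Poisson–gamma families.

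We use the following facts about a simple Euclidean Jordan algebra $V$ with unit $e$ [Faraut and Korányi (1994)]. The basic example is the algebra of real symmetric matrices. Each $t\in V$ can be written $\sum x_ie_i$, where the $e_i$ form a frame of orthogonal primitive idempotents and the $x_i$ are the eigenvalues. The number of terms is the rank of $V$. For analytic $f$, the function $\operatorname{tr}f(t)=\sum f(x_i)$ has gradient $\sum f'(x_i)e_i$ for the inner product $\operatorname{tr}(yz)$. Any inner product satisfying $\langle xy,z\rangle=\langle x,yz\rangle$ is a multiple of $\operatorname{tr}(yz)$.

DEFINITION. A *Wishart family* is an exponential family on such an algebra whose cumulant function is
$$
\lambda\operatorname{tr}f_2(t)=-4\lambda\ln\det(e-t/2)-2\lambda\operatorname{tr}t .
$$

The classical Wishart families, and the multivariate normal family with zero mean and unknown covariance, are examples.

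## 3. Natural preferred point metrics.

As in Čencov's theorem, the axioms are imposed on finite sample spaces. A *pair* $(X,q,p)$ consists of a finite set and two strictly positive probability vectors on it, of which $q$ is the preferred one. A tangent vector at $p$ is represented by its score, a function $u$ on $X$ taken modulo constants.

A pair $(Y,q',p')$ *refines* $(X,q,p)$ through a surjection $\tau\colon Y\to X$ if
$$
q'(y)=q(\tau y)k(y),\qquad p'(y)=p(\tau y)k(y),
$$
where $k>0$ sums to 1 on each fibre of $\tau$. This says that $\tau$ is sufficient. Relabellings are included.

DEFINITION. A *natural preferred point metric* assigns to every pair a nonnegative quadratic form $h_{q,p}(u)$, vanishing on constants and continuous in $(q,p)$, such that:

(i) $h_{q',p'}(u\circ\tau)=h_{q,p}(u)$ for every refinement;

(ii) $h_{q\otimes q',\,p\otimes p'}(u\oplus u')=h_{q,p}(u)+h_{q',p'}(u')$ for any two pairs, where $(u\oplus u')(x,x')=u(x)+u'(x')$;

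(iii) $h_{p,p}(u)=\mathbf{Var}_p(u)$.

In view of Čencov's theorem, (iii) only fixes the scale. A parametric family inherits a preferred point metric by evaluating $h$ on its scores. Metrics which also involve second derivatives of the log-likelihood are outside the definition.

For real $s$, let $p_s$ be the probability distribution proportional to $q^{1-s}p^s$. Thus $s\mapsto p_s$ is the exponential arc, or $+1$-geodesic, with $p_0=q$ and $p_1=p$.

THEOREM 1. *The natural preferred point metrics are exactly the forms*
$$
h_{q,p}(u)=\int_{\mathbf R}\mathbf{Var}_{p_s}(u)\,m(ds),\tag{1}
$$
*where $m$ is a probability measure on $\mathbf R$. The metric determines $m$.*

The point mass $\delta_0$ gives the metric of Critchley, Marriott and Salmon, and $\delta_1$ gives Rao's.

On a general sample space we take (1) as the definition, wherever it converges. On a full exponential family it reads
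$$
g_m^\phi(\theta)=\int\psi''\big(\phi+s(\theta-\phi)\big)\,m(ds).\tag{2}
$$
This is defined for $\theta$ near $\phi$ in every exponential family exactly when $m$ has bounded support, as the gamma family shows. We write $D_m$ for the corresponding squared distance, and $m_1,m_2$ for the first two moments of $m$.

Each of the two known metrics can now be characterised. Call $h$ *monotone* if $h_{\tau q,\tau p}(\mathbf E_p[u\mid\tau])\le h_{q,p}(u)$ for every statistic $\tau$, sufficient or not.

COROLLARY 1.

(i) *The metric* (1) *is monotone if and only if $m=\delta_1$.*

(ii) *Let $m$ have bounded support. Then $g^\phi_m$ is flat near $\phi$, for every $\phi$ in every full exponential family, if and only if $m=\delta_0$.*

## 4. Geodesic distance and the Kullback–Leibler divergence.

One natural metric is tied to the divergence in all exponential families at once. Let $m^*(ds)=2s\,ds$ on $[0,1]$.

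THEOREM 2.

(i) *In any full exponential family, and for all $\phi,\theta\in\Theta$, the $g^\phi_{m^*}$-energy of the segment from $\phi$ to $\theta$ is $2d_{kl}(\phi,\theta)$. Hence $D_{m^*}\le2d_{kl}$.*

(ii) *For every other $m$ of bounded support, $D_m-2d_{kl}$ takes both signs among one-parameter exponential families.*

Here the energy is the integral of the squared speed over unit time.

We turn to equality. In a Tweedie family of index $\beta$, the identity $D_m=2d_{kl}$ reduces to an integral equation for $m$:
$$
\int f_\beta''(sx)\,m(ds)=\frac{f_\beta'(x)^2}{2f_\beta(x)}\qquad\text{for }x\text{ near }0.\tag{3}
$$
The equation fixes all the moments of $m$. The difficulty is to decide whether they belong to a positive measure.

THEOREM 3. *Let $1\le\beta\le\infty$. Equation* (3) *has a solution among the probability measures of bounded support if and only if $\beta\le4$. The solution $m^{(\beta)}$ is then unique and is carried by $[0,1]$.*

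The condition $\beta\le4$ is the same as $\gamma\ge4/3$.

EXAMPLE 1. For the inverse Gaussian family, and for the compound Poisson–exponential family of power $3/2$, the solutions are respectively
$$
m^{(3/2)}=\tfrac12(1-s)^{-1/2}\,ds,\qquad m^{(3)}=\tfrac14\delta_1+\tfrac12(1+s)\,ds .
$$

These measures account for every non-normal case of equality, in every dimension.

THEOREM 4. *Let $m$ have bounded support and let $M$ be a steep full exponential family. The following are equivalent.*

(i) *For each $\phi\in\Theta$, $D_m(\phi,\theta)=2d_{kl}(\phi,\theta)$ for all $\theta$ near $\phi$.*

(ii) *Either $M$ is normal, or $m=m^{(\beta)}$ for some $1\le\beta\le4$ and $M$ is a product of independent factors, each of which is normal, Tweedie of index $\beta$ or, if $\beta=2$, Wishart.*

*When they hold, the identity in* (i) *is valid for all $\phi,\theta\in\Theta$.*

The proof shows that $m^{(\beta)}$ has mean $2/3$ and second moment $\frac12+\beta/[18(\beta+1)]$. Different indices therefore require different metrics. For $m=\delta_0$ only the normal families remain, in agreement with Theorems 3 and 4 of Critchley, Marriott and Salmon (1994).

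EXAMPLE 2. Take the multivariate normal family with zero mean and unknown covariance, in at least two variables. Its Kullback–Leibler divergence is half the squared geodesic distance of $g^\phi_{m^{(2)}}$, for every pair of covariance matrices. By the curvature formula in the proof of Corollary 1, the curvature of this metric at $\phi$ is $4/9$ times that of the Fisher metric, and so is not zero. Thus divergence and distance can agree without flatness.

Finally, the metric supplied by Morse's lemma cannot in general be replaced by a natural one. Here no condition on the support of $m$ is needed.

COROLLARY 2. *No natural preferred point metric satisfies condition* (i) *of Theorem 4 on the Bernoulli family.*

## APPENDIX

PROOF OF THEOREM 1. Exponential arcs commute with refinements and products, so (1) satisfies the axioms. Continuity follows from dominated convergence. Conversely, let $h$ be natural.

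*Step 1: weights.* Given a pair, refine it to $X\times\{-1,1\}$ by adjoining a fair sign $\varepsilon$. Let $W_{q,p}(x)\ge0$ be the value of $h$ on the function $\varepsilon1_x$. We claim that, for every refinement and every $v$ satisfying $\sum_{\tau y=x}k(y)v(y)=0$ for all $x$,
$$
h_{q',p'}(v)=\sum_yW_{q,p}(\tau y)\,k(y)\,v(y)^2.\tag{4}
$$

First let $Y=X\times\{1,\dots,n\}$ and $k=1/n$, with $n$ even. The form is invariant under permutations of each fibre separately. Averaging over these shows that zero-sum functions supported on different fibres are orthogonal. On the zero-sum functions of one fibre, an invariant form is a multiple of $n^{-1}\sum v^2$. Taking $v=\pm1$ on the two halves of the fibre and using axiom (i) identifies the multiple as $W_{q,p}(x)$. Any refinement with rational $k$ is itself refined by one of this type, so (4) holds for rational $k$. It extends to all $k$ by continuity.

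The pair on $Y\times\{-1,1\}$ also refines $(X,q,p)$. Applying (4) to $\varepsilon1_y$ gives
$$
W_{q',p'}(y)=W_{q,p}(\tau y)\,k(y).\tag{5}
$$
Next evaluate $h$ on the function $\varepsilon1_x$ on $X\times X'\times\{-1,1\}$, once by (4) and once by axiom (ii) with $u'=0$. This gives
$$
\sum_{x'}W_{q\otimes q',\,p\otimes p'}(x,x')=W_{q,p}(x).\tag{6}
$$
Taking $X$ to be a single point and using axiom (iii), we see that every $W$ is a probability vector.

Let $W^n$ be the weight of the $n$-fold product of $(X,q,p)$. On $X^2$ the unordered pair $\{x,y\}$ is sufficient, and $u(x)-u(y)$ has conditional mean zero given it. Hence axiom (ii), (4) and (5) give
$$
2h_{q,p}(u)=\sum_{x,y}W^2(x,y)\,\big(u(x)-u(y)\big)^2.\tag{7}
$$

*Step 2: exchangeability.* By (5) and (6), the $W^n$ are exchangeable and consistent. De Finetti's theorem provides a unique probability measure $\nu$ on the closed simplex over $X$ with $W^n=\int\pi^{\otimes n}\,\nu(d\pi)$ for all $n$.

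Put $\ell=\ln(p/q)$ and $r=\pi/q$. For a word $\mathbf x=(x_1,\dots,x_n)$ write $r_{\mathbf x}=\prod r(x_i)$. Since $\sum\ell(x_i)$ is sufficient, (5) shows that $\int r_{\mathbf x}\,d\nu$ depends only on $n$ and on this sum. If $\mathbf x$ and $\mathbf y$ have the same length and sum, so do the concatenations $\mathbf{xx}$, $\mathbf{xy}$ and $\mathbf{yy}$. Therefore $\int(r_{\mathbf x}-r_{\mathbf y})^2d\nu=0$. There are countably many words, so $\nu$-almost every $\pi$ satisfies all the resulting equations $r_{\mathbf x}=r_{\mathbf y}$. In particular $r$ is a function of $\ell$.

Call the pair *rational* if $\ell$ is nonconstant and the differences of its values are rational. In that case, whenever $\ell(a)<\ell(b)<\ell(c)$, there are positive integers $i,j$ with $(i+j)\ell(b)=i\ell(a)+j\ell(c)$. Then
$$
r(b)^{i+j}=r(a)^i\,r(c)^j .
$$
If $r>0$ everywhere, $\ln r$ is affine in $\ell$, so $\pi=p_s$ for some real $s$. If $r$ vanishes somewhere, these relations force it to vanish at all intermediate values of $\ell$ and at one of the two extremes. Then $\pi$ is $q$ conditioned on the maximum or the minimum of $\ell$. We denote these two laws by $p_{\infty}$ and $p_{-\infty}$.

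The map $s\mapsto p_s$ is continuous and injective on $[-\infty,\infty]$. So $\nu$ is the image of a unique probability measure $m_{q,p}$ on $[-\infty,\infty]$.

*Step 3: the measure is universal.* The product of two rational pairs is rational, and its arc is $p_s\otimes p'_s$. By (6) and uniqueness in de Finetti's theorem, the measure of the product equals that of each factor. Thus $m_{q,p}=m$ is the same for all rational pairs. By (7), formula (1) holds for these pairs, with the integral taken over $[-\infty,\infty]$.

On a two-point space the variance under $p_{\pm\infty}$ is zero. Letting $p\to q$ through rational pairs, we obtain $m(\mathbf R)=1$ from continuity and axiom (iii). Rational pairs are dense when $|X|\ge2$, so (1) holds for all pairs.

Finally, (1) implies $W^n=\int p_s^{\otimes n}m(ds)$. Hence $h$ determines $m$. □

PROOF OF COROLLARY 1. (i) The Fisher metric is monotone. Conversely, fix $q\ne p$ on a two-point set $X$. Let $A\subset X^n$ be the set of words whose frequencies are within $n^{-1/3}$ of $p$. On $X^n\times\{-1,1\}$ take $u=\varepsilon1_A$ and $\tau=\varepsilon$. Monotonicity gives
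$$
p^{\otimes n}(A)^2\le\int p_s^{\otimes n}(A)\,m(ds).
$$
As $n\to\infty$ this becomes $1\le m(\{1\})$.

(ii) For $m=\delta_0$ the metric (2) is constant in $\theta$. In general it is a Hessian metric $G$, with cubic form $C=\int s\,\psi'''(\phi+st)\,m(ds)$, where $t=\theta-\phi$. Its curvature is $R(y,z)=-\frac14[G^{-1}C_y,G^{-1}C_z]$, where $C_y=C(y,\cdot,\cdot)$ [Shima (2007)].

Take the trinomial family with $\phi$ uniform. In suitable orthonormal coordinates, the cubic $\psi'''$ is a nonzero multiple of $y_1^3-3y_1y_2^2$, and the quartic $\psi''''$ is $-\frac32|y|^4$. For the cubic $y_1^3+ay_1y_2^2$ the commutator vanishes only if $a=0$ or $a=3$. Flatness at $t=0$ therefore forces $m_1=0$. Then at $t=(\epsilon,0)$ the cubic form is a nonzero constant times $m_2\epsilon(y_1^3+y_1y_2^2)$, up to $O(\epsilon^2)$. Flatness now forces $m_2=0$. □

PROOF OF THEOREM 2. Let $S\sim m$ and $S^*\sim m^*$, and let $U$ be uniform on $[0,1]$ and independent of both. The product $S^*U$ has density $2(1-v)$ on $[0,1]$. With $t=\theta-\phi$, Taylor's formula gives
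$$
2d_{kl}(\phi,\theta)=\mathbf E\,\psi''(\phi+S^*Ut)(t,t).
$$
The right side is the energy of the segment. This proves (i).

If $m\ne m^*$, then $SU$ and $S^*U$ have different moments. So there are $\omega\ne0$ and $a$ such that
$$
\Delta=\mathbf E\cos(\omega SU+a)-\mathbf E\cos(\omega S^*U+a)\neq0 .
$$
For small $|\epsilon|$, the positive measure with density $1+\epsilon e^{\omega^2/2}\cos(\omega x+a)$ relative to $N(0,1)$ has cumulant function $\theta^2/2+\ln[1+\epsilon\cos(\omega\theta+a)]$. Thus $\psi''(\theta)=1-\epsilon\omega^2\cos(\omega\theta+a)+O(\epsilon^2)$, uniformly in $\theta$. It follows that
$$
D_m(0,1)-2d_{kl}(0,1)=-\epsilon\omega^2\Delta+O(\epsilon^2),
$$
which changes sign with $\epsilon$. □

PROOF OF THEOREM 3. Uniqueness holds because (3) determines the moments of $m$.

For finite $\beta$, rescale so that $f_\beta$ is replaced by the function $F$ with $F(0)=F'(0)=0$ and $F''=(1-x)^{-\beta}$. Put $w=1-x$, $b=\beta-1$ and $\alpha=\beta-2$. For $\beta\neq1,2$,
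$$
F'=\frac{w^{-b}-1}{b},\qquad F=\frac wb-\frac1\alpha+\frac{w^{-\alpha}}{\alpha b},\qquad wF'=x+\alpha F.\tag{8}
$$
Equation (3) becomes $\int(1-sx)^{-\beta}m(ds)=H$, where $H=F'^2/(2F)$.

*Nonexistence for $\beta>4$.* If $m$ has bounded support, the integral is holomorphic for nonreal $x$. The identity $2FH=F'^2$ then shows that $F'$ vanishes at every nonreal zero of $F$. This is impossible by the last identity in (8). It is therefore enough to find a nonreal solution of
$$
w^{-\alpha}+\alpha w=\alpha+1 .
$$
Since $\alpha>2$, the interval $2\pi/\alpha<\vartheta\le3\pi/(\alpha+1)$ is nonempty and lies in $(0,\pi)$. On it $\sin\alpha\vartheta>0$. Put $w=re^{i\vartheta}$ with $r^{\alpha+1}=\sin(\alpha\vartheta)/(\alpha\sin\vartheta)$. The left side is then real and equals
$$
r^{-\alpha}\,\frac{\sin(\alpha+1)\vartheta}{\sin\vartheta}.
$$
This tends to $+\infty$ at the left end of the interval and vanishes at the right end. So it takes the value $\alpha+1$.

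For $\beta=\infty$ the left side of (3) is entire. By Hadamard's factorisation theorem $e^x-1-x$ has a zero other than the origin. This zero is simple because $f_\infty'=f_\infty+x$, and we obtain the same contradiction.

*Existence for $1\le\beta\le4$.* For $a>0$ let $\mathcal S_a$ be the cone of functions $\int_0^1(1-sx)^{-a}\mu(ds)$, with $\mu$ finite and positive. If $Z$ has the Beta$(a,a')$ law, the classical identity
$$
(1-sx)^{-a}(1-s'x)^{-a'}=\mathbf E\big[1-(Zs+(1-Z)s')x\big]^{-a-a'}
$$
shows that $\mathcal S_a\mathcal S_{a'}\subset\mathcal S_{a+a'}$. In particular the cones increase with $a$.

As functions of $w$, the members of $\mathcal S_1$ are the Stieltjes functions $C+\int_{[0,\infty)}(w+y)^{-1}\rho(dy)$, with $C\ge0$ and $\rho\ge0$. We use two standard facts [Schilling, Song and Vondraček (2012), Chapter 7]. A positive function on $(0,\infty)$ is Stieltjes if and only if it extends holomorphically to $\mathbf C\setminus(-\infty,0]$ with nonpositive imaginary part in the upper half-plane. If $G\ne0$ is Stieltjes, so is $1/(wG)$.

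We must show that $H\in\mathcal S_\beta$. The representing measure then has mass 1, because $H=1$ at $x=0$. It suffices to treat noninteger $\beta$, since the integer cases follow by taking weak limits of measures on $[0,1]$. With $(a)_n$ denoting the rising factorial, put
$$
B=\frac{2F}{x^2}=\sum_{n\ge0}\frac{(\beta)_n}{(3)_n}x^n .
$$

*Case $1<\beta<2$.* Here $0<b<1$. By (8),
$$
\Lambda:=\frac{w^{-b}}{H}=\frac{2b}{1-b}\cdot\frac{b+(1-b)w-w^{1-b}}{w^b+w^{-b}-2}.
$$
This function is holomorphic in the upper half-plane and continuous up to the real axis. It is positive on $(0,\infty)$, vanishes at $0$ and is $o(|w|)$ at infinity. At $w=ye^{i\pi}$, with $y>0$, multiplying by the conjugate of the denominator shows that $\operatorname{Im}\Lambda$ is a positive multiple of
$$
E=(1+b)y^{-b}+(1-b)y^b-b\,(y^{b-1}-y^{-b-1})-2\cos\pi b .
$$
The first two terms add to at least $2\sqrt{1-b^2}\ge2-2b^2$. The bracket in the third term is nonpositive for $y\le1$. For $y>1$ it equals
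$$
2b\,y^{b-1}\int_1^yv^{-2b-1}dv\le2b\int_1^yv^{-b-2}dv\le2b .
$$
Hence
$$
E\ge2-4b^2-2\cos\pi b=4\big[\sin^2(\pi b/2)-b^2\big]\ge0 .
$$
By the Phragmén–Lindelöf principle, $\operatorname{Im}\Lambda\ge0$ throughout the upper half-plane. So $1/\Lambda\in\mathcal S_1$, and $H=w^{-b}/\Lambda\in\mathcal S_{b+1}$.

*Case $2<\beta<3$.* By (8),
$$
H=\frac{F'}{x}\left[\frac1{wB}-\frac\alpha2+\frac{\alpha}{2w}\right].
$$
Comparing coefficients shows that $F'/x\in\mathcal S_b$, with measure $b^{-1}\delta_1+(1-b^{-1})\,ds$. Similarly $B\in\mathcal S_1$, with measure Beta$(\beta,3-\beta)$. Thus $1/(wB)$ is Stieltjes. Its constant term is its limit as $w\to\infty$, namely $b/2$, which exceeds $\alpha/2$. The square bracket therefore belongs to $\mathcal S_1$, and $H\in\mathcal S_{b+1}$.

*Case $3<\beta<4$.* Let $Z$ have the Beta$(\beta,4-\beta)$ law. Comparing coefficients gives
$$
wB=1+\frac{\beta-3}{3}\,\mathbf E\,\frac{x}{1-Zx}.
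$$
This is positive for $w>0$, because $B$ is, and it has nonpositive imaginary part for $\operatorname{Im}w>0$. Hence $wB$ is Stieltjes, and so is $1/(w^2B)$.

By (8), $1/(w^2B)=\rho_0/w-\rho_1/w^2+o(w^{-2})$ as $w\to\infty$, for finite constants $\rho_0,\rho_1$. Thus its constant term is zero and, by monotone convergence, its measure $\rho$ has mass $\rho_0$ and first moment $\rho_1$. Consequently
$$
\frac1B=\rho_0w-\rho_1+N(w),\qquad N(w)=\int\frac{y^2\rho(dy)}{w+y},
$$
where $N\in\mathcal S_1$ and $N(w)\to0$ as $w\to\infty$.

Using (8) again,
$$
w^2H=\frac1B+\alpha x+\frac{\alpha^2}2F=\frac{\alpha}{2b}\,w^{-\alpha}+N(w)+\text{an affine function of }w .
$$
The first two formulae in (8) also give $w^2H=w/(2b)+1/(2\alpha)+o(1)$ as $w\to\infty$, which identifies the affine function. So
$$
H=\frac{\alpha}{2b}\,w^{-\beta}+w^{-2}N(w)+\frac1{2\alpha}\,w^{-2}+\frac1{2b}\,w^{-1}.
$$
The four terms lie in $\mathcal S_\beta$, $\mathcal S_3$, $\mathcal S_2$ and $\mathcal S_1$ respectively. Hence $H\in\mathcal S_\beta$. □

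PROOF OF THEOREM 4. Fix $\phi$ and put $K(t)=d_{kl}(\phi,\phi+t)$. Use the inner product $\langle\cdot,\cdot\rangle=\psi''(\phi)$ to regard gradients as vectors and Hessians as operators. The metric is $G(t)=\int K''(st)\,m(ds)$. The distance from a point has unit gradient near that point, so (i) implies
$$
\langle K',G^{-1}K'\rangle=2K\quad\text{near }t=0.\tag{9}
$$

*Step 1: families in standard form.* Suppose that the parameter space is an orthogonal sum $V_0\oplus V_1\oplus\dots\oplus V_J$. For $j\ge1$ let $V_j$ be a simple Euclidean Jordan algebra on which $\langle y,z\rangle=\lambda_j\operatorname{tr}(yz)$. Suppose also that
$$
K(t)=\tfrac12|t_0|^2+\sum_{j=1}^J\lambda_j\operatorname{tr}f(t_j),\qquad f=f_\beta.\tag{10}
$$
Write $t=t_0+\sum x_ie_i$, using a frame in each $V_j$. Then $K'(t)=t_0+\sum f'(x_i)e_i$ and $K''(st)e_i=f''(sx_i)e_i$. Therefore
$$
\langle K',G^{-1}K'\rangle=|t_0|^2+\sum_i|e_i|^2\,\frac{f'(x_i)^2}{\int f''(sx_i)\,m(ds)} .
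$$
So, when $J\ge1$, (9) is equivalent to (3).

Now assume (ii). The normal case is immediate. Otherwise $K$ has the form (10) at every $\phi$, after a linear change of $t$. For a Tweedie factor this change is a rescaling. For a Wishart factor it comes from the transitive linear group of the cone.

Since $m^{(\beta)}$ is carried by $[0,1]$, equation (3) extends analytically to all $x<\beta$. Thus (9) holds on the whole parameter domain. The function $\sqrt{2K}$ then has unit gradient away from $0$, and so $D_m\ge2K$. Moreover
$$
G^{-1}K'=t_0+\sum_i\frac{2f(x_i)}{f'(x_i)}\,e_i .
$$
The descending gradient curve from $t$ therefore keeps the frames fixed and moves $t_0$ and each $x_i$ monotonically to zero. It stays in the domain and has length $\sqrt{2K(t)}$. Hence $D_m=2K$ everywhere. This proves (i) and the last assertion.

For the rest of the proof assume (i), and suppose that $M$ is not normal.

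*Step 2: a differential equation.* Define a commutative product by $\langle xy,z\rangle=\psi'''(\phi)(x,y,z)$. The multiplication operators $L_x$ are symmetric. Put $t^1=t$, $t^{n+1}=t\,t^n$ and $\kappa(t)=\psi''''(\phi)(t,t,t,t)$. We have
$$
K'=t+\tfrac12t^2+\tfrac16\psi''''(t,t,t,\cdot)+\cdots,\qquad G=I+m_1L_t+\tfrac12m_2\psi''''(t,t,\cdot,\cdot)+\cdots .
$$
It follows that
$$
\langle K',G^{-1}K'\rangle-2K=\big(\tfrac23-m_1\big)\langle t,t^2\rangle+\big(m_1-\tfrac12\big)^2|t^2|^2-\tfrac14(2m_2-1)\kappa(t)+o(|t|^4).\tag{11}
$$
Since $\psi'''$ is not identically zero, (9) gives $m_1=2/3$ and $m_2\ne1/2$. It also gives, at every $\phi$,
$$
\kappa(t)=c\,|t^2|^2,\qquad c=\frac1{9(2m_2-1)} .
$$
After polarisation this is
$$
\psi''''(x,y,z,v)=\frac c3\big(\langle xy,zv\rangle+\langle xz,yv\rangle+\langle xv,yz\rangle\big).\tag{12}
$$

We next exclude $c=3$. Let $\psi^*$ be the Legendre transform of $\psi$ on $\Omega=\psi'(\Theta)$. Its fourth derivative in the direction $\psi''(\phi)t$ is $3|t^2|^2-\kappa(t)$. If $c=3$, then $\psi^*$ is a polynomial of degree at most three, so the inverse of $\psi'$ has a finite limit at any boundary point of $\Omega$. That limit cannot lie in $\Theta$, because $\Omega$ is open. It cannot lie on the boundary of $\Theta$, by steepness. Thus $\Omega$ is the whole space. A convex cubic on the whole space is quadratic, so $M$ is normal, a contradiction.

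*Step 3: a Jordan algebra.* Differentiate $\kappa(t)=c|t^2|^2$ with respect to $\phi$ in a direction $y$, and use (12). This gives
$$
\psi^{(5)}(y,t,t,t,t)=c\big[2\psi''''(y,t,t,t^2)-\langle y,t^2t^2\rangle\big]
=c\,\Big\langle y,\ \frac{4c}3\,t^4+\Big(\frac{2c}3-1\Big)t^2t^2\Big\rangle .
$$
At $y=t$ the value is $c(2c-1)\langle t,t^2t^2\rangle$. The quintic $\langle t,t^2t^2\rangle$ has gradient $t^2t^2+4t^4$. Symmetry of $\psi^{(5)}$ therefore requires
$$
\frac{2c-1}5\,(t^2t^2+4t^4)=\frac{4c}3\,t^4+\Big(\frac{2c}3-1\Big)t^2t^2 .
$$
This says that $(3-c)(t^2t^2-t^4)=0$, so $t^2t^2=t^4$. Differentiating in $t$ gives
$$
4L_{t^2}L_t=L_{t^3}+L_tL_{t^2}+2L_t^3.\tag{13}
$$
Subtracting the transpose yields $[L_t,L_{t^2}]=0$, which is the Jordan identity. In particular the algebra is power-associative.

Let $V_0=\{t:L_t=0\}$. Its orthogonal complement contains all products. If $t^2=0$, then (13) gives $L_t^3=0$, and so $t\in V_0$. Thus $V_0^\perp$ has no nonzero nilpotent elements. It is therefore a semisimple Jordan algebra, so it has a unit and is a direct sum of simple ideals $V_1,\dots,V_J$ [Schafer (1966), Chapter IV]. Because the inner product is associative and positive definite, these ideals are orthogonal and Euclidean, and the inner product on $V_j$ is $\lambda_j\operatorname{tr}(yz)$ for some $\lambda_j>0$.

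*Step 4: integration.* For $n\ge3$ put $P_n=\langle t,t^{n-1}\rangle$, regarded as a function of $\phi$. It is obtained by joining $n-2$ copies of $\psi'''$ into a tree, using $n-3$ copies of $(\psi'')^{-1}$, and inserting $t$ in the remaining $n$ places. By power-associativity every such tree has the same value.

Differentiate with respect to $\phi$ in the direction $t$. By (12), each copy of $\psi'''$ contributes $cP_{n+1}$. Each copy of $(\psi'')^{-1}$ contributes $-P_{n+1}$. Define $\beta$ by $1/\beta=c-1$, allowing $\beta=\infty$. Then
$$
\partial_tP_n=\big[(n-2)c-(n-3)\big]P_{n+1}=\Big(1+\frac{n-2}\beta\Big)P_{n+1}.
$$
The derivatives $f_\beta^{(n)}(0)$ have the same successive ratios, and $f'''_\beta(0)=1$. By induction, $\psi^{(n)}(t,\dots,t)=f_\beta^{(n)}(0)P_n$. Since $\psi$ is analytic, (10) holds near $t=0$. Choose $\phi$ with $\psi'''(\phi)\ne0$, so that $J\ge1$.

Suppose that $\beta$ is finite. The right side of (10) is analytic on the convex set of those $t$ whose eigenvalues all satisfy $1-x_i/\beta>0$. By steepness, this whole set lies in $\Theta-\phi$, and (10) holds on it. As $x\to\beta$, $f''(x)$ tends to $0$ or $\infty$. Hence $\phi+\beta e_1$ is a boundary point of $\Theta$. Steepness then requires $f'(x)$ to be unbounded as $x\to\beta$, which means that $\beta\ge1$.

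Thus $1\le\beta\le\infty$ in all cases. Step 1 and Theorem 3 now give $\beta\le4$ and $m=m^{(\beta)}$. By (10), the components of the canonical statistic are independent. The factor $V_0$ is normal, and a factor of rank one is Tweedie of index $\beta$. If $\beta=2$, every factor $V_j$ with $j\ge1$ is Wishart.

*Step 5: higher rank forces $\beta=2$.* Let $V_j$ have rank at least two and unit $e$. Take orthogonal primitive idempotents $e_1,e_2$, and an element $z$ of their off-diagonal Peirce space with $z^2=e_1+e_2$. The element
$$
t=y_0(e_1+e_2)+y_1(e_1-e_2)+y_2z
$$
has eigenvalues $y_0\pm(y_1^2+y_2^2)^{1/2}$, together with zeros. Let $y_0Y_0+y_1Y_1+y_2Y_2$ be the corresponding component of the canonical statistic, centred under the parameter $\phi+xe$, where $x<\beta$. For $n\ge2$ its $n$th cumulant is $\lambda_jf^{(n)}(x)\operatorname{tr}t^n$.

The $Y_i$ are therefore uncorrelated, with common variance $v=2\lambda_jf''(x)$. The fourth cumulant is
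$$
k\,\big[y_0^4+6y_0^2(y_1^2+y_2^2)+(y_1^2+y_2^2)^2\big],\qquad k=2\lambda_jf''''(x)>0 .
$$
Converting cumulants to moments gives
$$
0\le\mathbf E\,(Y_1^2+Y_2^2-2Y_0^2)^2=12v^2-\tfrac43k .
$$
But $v^2/k$ is a constant multiple of $(1-x/\beta)^{2-\beta}$. Unless $\beta=2$, this can be made arbitrarily small, which is a contradiction. This proves (ii). □

PROOF OF COROLLARY 2. Here $\psi(\theta)=\ln(1+e^\theta)$, and (2) is defined for every $m$. Suppose that the identity holds. At $\phi=0$ it gives
$$
\tfrac14\int\operatorname{sech}^2(st/2)\,m(ds)=\frac{K'(t)^2}{2K(t)}=\tfrac14+O(t^2).
$$
By Fatou's lemma $m_2<\infty$. Since $\psi''''$ is bounded, the expansion (11) is then valid at every $\phi$.

At $\phi=0$ we have $\psi'''=0$ and $\psi''''\ne0$, so $m_2=1/2$. At any other $\phi$ we have $\psi'''\ne0$. The cubic term of (11) then requires $m_1=2/3$, while the quartic term requires $m_1=1/2$. □
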